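# A planted clique dichotomy for the minimization of polynomials of fixed degree over symmetric sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which permutation-invariant feasible sets share with the simplex a polynomial time approximation scheme (PTAS) for polynomials of fixed degree $d$. The sets considered are the finite-dimensional projections of one compact permutation-invariant set $S$ of real sequences, convex or not. The answer depends on a single function $\psi(n)$, an $\ell_1$-radius modulo constant sequences. If $\psi$ is bounded, a grid of polynomial size achieves any fixed relative accuracy, which gives a PTAS when rational points are suitably dense in $S$. If $\psi$ is unbounded, cubic forms have no PTAS, assuming that detecting planted cliques requires circuits of size $N^{\Omega(\log N)}$. Superpolynomial hardness of planted clique suffices unless $\psi$ grows more slowly than every iterated logarithm. Under the same assumptions, for unbounded $\psi$ and $d\ge3$, the best factor within which the range of a polynomial can be estimated in polynomial time is $\psi(n)^{\Theta(d)}$.

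*MSC:* 90C26; 90C60; 68Q17

*Keywords:* Polynomial optimization; Approximation scheme; Complexity dichotomy; Planted clique; Symmetric norm

## 1. Introduction

### 1.1. Problem definition and complexity

Call a nonempty set $S\subseteq\mathbb R^{\mathbb N}$ *symmetric* if it is compact in the product topology and invariant under permutations of the coordinates. Let $S_n$ be its projection on the first $n$ coordinates. Giving $S$ amounts to giving compact permutation-invariant sets $S_n\subseteq\mathbb R^n$, each of which is the projection of the next.

We fix $S$ and $d$. The input is a rational polynomial $p(x_1,\dots,x_n)$ of degree at most $d$, and the quantities to be approximated are

$$p_{\min}:=\min_{x\in S_n}p(x),\qquad p_{\max}:=\max_{x\in S_n}p(x).$$

De Klerk, Laurent and Parrilo [8] gave a PTAS for the simplex. They observed that the cube has none unless P = NP, and asked about the sphere. We determine where the boundary between such cases lies. It is described by

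$$\psi(n):=\max_{x\in S}\sum_{i=1}^n|x_{2i-1}-x_{2i}|. \tag{1.1}$$

This function is bounded exactly when $S$ lies within bounded $\ell_1$-distance of the constant sequences (see Lemma 2.1). Some examples follow.

| $S$ | $\psi(n)$ |
|---|---|
| simplex $\{x\ge0,\ \sum_i x_i\le1\}$ | $1$ |
| unit ball of $\ell_q$, $1\le q<\infty$ | $(2n)^{1-1/q}$ |
| $[0,1]^{\mathbb N}$ or $\{0,1\}^{\mathbb N}$ | $n$ |
| closure of the rearrangements of $a_1\ge a_2\ge\cdots\to0$ | $a_1+\dots+a_n$ |

We use the notion of approximation from [8].

**Definition 1.1.** A number $v$ is an *$\varepsilon$-approximation* of $p_{\min}$ if $|v-p_{\min}|\le\varepsilon(p_{\max}-p_{\min})$. A *PTAS* provides, for each $\varepsilon>0$, a polynomial time algorithm that finds $x\in S_n$ for which $p(x)$ is an $\varepsilon$-approximation. An algorithm *estimates the range within a factor $r$* if its output lies between $(p_{\max}-p_{\min})/r$ and $p_{\max}-p_{\min}$.

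Running times refer to the bit model, so the algorithms need rational feasible points. Call $S$ *rational* if, for every $k$, the rational vectors are dense in

$$\{(x_1,\dots,x_k,\tau):(x_1,\dots,x_k,\tau,\tau,\dots)\in S\}.$$

The examples above are rational, the last one when the $a_i$ are rational. Our lower bounds do not need this condition.

### 1.2. Upper bounds using sparse points

The PTAS on the simplex searches the rational points with a fixed denominator. It was analysed by Bomze and de Klerk [6] for $d=2$ and in [8] for all $d$. The analysis has two parts. The coefficients of a polynomial are bounded in terms of its range, independently of $n$ [8, Theorem 2.2]. A minimizer can then be replaced by a sparse point, for instance by sampling its coordinates as in Nesterov [20] and [9]. Bernasconi et al. [2] extend the sampling argument to families of polynomials.

Neither part applies directly to a general symmetric set. Nonzero polynomials may vanish on the set, and sampling may produce infeasible points.

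### 1.3. Lower bounds and planted cliques

Quadratic forms are NP-hard to approximate on the cube [13] and on $\ell_q$ balls with $q>2$ [12]. For the Euclidean ball, the results of Barak et al. [1] exclude a PTAS in degree at least three unless 3SAT with $m$ clauses can be solved in time $\exp(m^{1/2+o(1)})$. Frieze and Kannan [11] related cubic forms on that ball to planted cliques; see also [7].

The closest classification that we know is due to Bhattiprolu, Lee and Naor [5]. They relate constant factor approximation of quadratic forms on convex bodies to a type 2 constant. Their conditional lower bound needs this constant to grow polynomially with $n$; see the recent account in [3]. A dichotomy must also treat sets that move away from the simplex arbitrarily slowly.

Our first assumption is the planted clique hypothesis [14,17], stated for circuits.

**Hypothesis 1.2.** Let $0<\beta<1/2$. No family of circuits of polynomial size distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a clique planted on $\lceil N^\beta\rceil$ random vertices, with error probability tending to zero along an infinite sequence of values of $N$.

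For extremely slow growth of $\psi$ we use a worst-case assumption.

**Hypothesis 1.3.** For every $C$ there are $\beta\in(0,1)$ and $t\in\mathbb N$ such that, for all large $N$, no circuit of size $N^C$ distinguishes the $N$-vertex graphs with a clique of size $\lceil N^\beta\rceil$ from those with no subgraph $K_{t,t}$.

Both follow from the *strong planted clique hypothesis*, which asserts Hypothesis 1.2 for circuits of size $N^{c\ln N}$, with some $c=c(\beta)>0$. This is a circuit version of the hypothesis of Manurangsi, Rubinstein and Schramm [19]. The implication is proved in Section 4.1.

### 1.4. Main results

The first two results are unconditional.

**Theorem 1.4.** *Let $S$ be symmetric with $\psi$ bounded. For every $d$ and $\varepsilon>0$ there are an integer $k$ and sets $\Gamma_n\subseteq S_n$ of size $O(n^k)$ such that*

$$\min_{x\in\Gamma_n}p(x)-p_{\min}\le\varepsilon(p_{\max}-p_{\min})$$

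*for all $p$ of degree at most $d$ in $n$ variables. If $S$ is rational, then $\Gamma_n$ can be listed in polynomial time, and so there is a PTAS.*

**Theorem 1.5.** *For every symmetric $S$, the range of a polynomial of degree at most $d$ can be estimated within a factor $O((1+\psi(n))^d)$ from $O(n^d)$ of its values. This takes polynomial time if $S$ is rational.*

The converse holds already in degree three.

**Theorem 1.6.** *Let $S$ be symmetric with $\psi$ unbounded, and assume Hypotheses 1.2 and 1.3. Then no randomized polynomial time algorithm*

*(i) computes an $\varepsilon$-approximation of $p_{\min}$ for all cubic forms, for any fixed $\varepsilon<1/2$; or*

*(ii) estimates the range of all polynomials of degree at most $d$ within a factor $O(\psi(n)^c)$, for any fixed $d\ge3$ and $c<\lfloor d/3\rfloor/4$.*

*Hypothesis 1.2 alone suffices if $\psi(n)\ge\ln^{(k)}n$ for some $k$ and infinitely many $n$, where $\ln^{(k)}$ is the $k$-fold iterated logarithm.*

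**Corollary 1.7.** *Assume the strong planted clique hypothesis, and let $d\ge3$. A rational symmetric set admits a PTAS for polynomials of degree at most $d$ if and only if it lies within bounded $\ell_1$-distance of the constant sequences.*

For example, take the last set in the table, with rational $a_i$. Here one assigns weights from a fixed list to the variables so as to minimize a polynomial. Under the hypothesis, this problem has a PTAS exactly when $\sum_i a_i$ converges.

Two constants in these statements are best possible. The degree cannot be lowered to two, because quadratics are tractable on the Euclidean ball. The bound $1/2$ cannot be raised, because $0$ is a $1/2$-approximation for every cubic form on a centrally symmetric set. On the other hand, the exponent $k$ in Theorem 1.4 comes from a compactness argument and is not effective.

## 2. Approximating polynomials on symmetric sets: Proofs

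### 2.1. Estimating the coefficients in terms of the range

Write $\mathbf 1$ for the all-ones sequence and $[n]:=\{1,\dots,n\}$. For a sequence $y$, let $y_A$ agree with $y$ on $A$ and vanish elsewhere. Fix $M$ with $S\subseteq[-M,M]^{\mathbb N}$.

**Lemma 2.1.** *Let $x\in S$, let $\tau$ be the limit of a subsequence of $(x_i)$, and put $y:=x-\tau\mathbf 1$. For every finite $A$,*

$$\tau\mathbf 1+y_A\in S\qquad\text{and}\qquad\|y_A\|_1\le\psi(|A|).$$

**Proof.** Suppose $A\subseteq[n]$. By permuting $x$ we can keep the entries in $A$ and fill $[n]\setminus A$ with entries within $1/n$ of $\tau$. Letting $n\to\infty$ gives the first claim. For the second, permute $\tau\mathbf 1+y_A$ so that each entry from $A$ is paired in (1.1) with an entry $\tau$. □

Define

$$W:=\{(\tau,y): y\text{ has finite support and }\tau\mathbf 1+y\in S\}.$$

We identify $(\tau,y)$ with $\tau\mathbf 1+y$. By Lemma 2.1, every point of $S_n$ is the projection of some $(\tau,y)\in W$ with $y$ supported in $[n]$ and $\|y\|_1\le\psi(n)$.

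A *placement* of $(\tau,y)\in W$ is obtained by setting some entries of $y$ to zero and then permuting the entries. Placements belong to $W$. If $y$ has $k$ nonzero entries, they have at most $(n+1)^k$ distinct projections to $S_n$.

The next result takes the place of [8, Theorem 2.2].

**Proposition 2.2.** *There are a constant $C$ and a finite set $F\subseteq W$ of points with $y$ supported in $[d]$, both depending only on $S$ and $d$, with the following property. Let $p$ have degree at most $d$, and let $\rho$ be the difference between its largest and smallest values on the placements of points of $F$. Then there is a polynomial $P(\tau,y_1,\dots,y_n)$ of degree at most $d$, with coefficients in $[-C\rho,C\rho]$, such that $p(\tau\mathbf 1+y)-P(\tau,y)$ is constant on $W$.*

**Proof.** For $0\le a\le d$, let $W_a$ consist of the points of $W$ with $y$ supported in $[a]$. Let $V_a$ be the space of polynomials in $\tau,y_1,\dots,y_a$ that have degree at most $d$ and are divisible by $y_1\cdots y_a$. Write $V_a=V_a^0\oplus V_a'$, where $V_a^0$ consists of the members that vanish on $W_a$.

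Since $V_a'$ has finite dimension, there is a finite nonempty $F_a\subseteq W_a$ for which $q\mapsto\max_{F_a}|q|$ is a norm on $V_a'$. This norm is equivalent to the largest modulus of a coefficient. Put $F:=\bigcup_aF_a$.

Subtract a constant from $p$ so that $|p|\le\rho$ on all placements of points of $F$. Expand

$$p(\tau\mathbf 1+y)=\sum_{A\subseteq[n],\ |A|\le d}p_A(\tau,y),$$

where $p_A$ collects the monomials whose $y$-variables are exactly those indexed by $A$. By inclusion–exclusion,

$$p_A(\tau,y)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}p(\tau\mathbf 1+y_B).$$

After renaming its variables, $p_A$ therefore lies in $V_{|A|}$ and is bounded by $2^d\rho$ on $F_{|A|}$. Replace it by its component in $V'_{|A|}$. This does not change its values on $W$, and the new coefficients are at most $C\rho$ in modulus. Different sets $A$ contribute different monomials, so the sum $P$ of the new polynomials is as required. □

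**Proof of Theorem 1.5.** The moduli of all monomials of degree at most $d$ in $(\tau,y)$ sum to at most $(1+|\tau|+\|y\|_1)^d$. Hence

$$\rho\le p_{\max}-p_{\min}\le2C\rho\,(1+M+\psi(n))^d.$$

Computing $\rho$ takes $O(n^d)$ evaluations. If $S$ is rational, the sets $F_a$ can be chosen rational, since a polynomial that vanishes on a dense subset of $W_a$ vanishes on $W_a$. □

### 2.2. Constructing the grid

Assume now that $\psi\le\Lambda$, so that $\|y\|_1\le\Lambda$ on $W$. Let $\mathcal P$ be the set of polynomials $P(\tau,y)$ of degree at most $d$, in any finite number of variables, with coefficients in $[-1,1]$.

Partial derivatives of $P\in\mathcal P$ of order one or two have coefficients bounded by $d^2$. So there is a constant $L$ such that, on the convex set $\Omega:=\{|\tau|\le M,\ \|y\|_1\le\Lambda\}$, every $P\in\mathcal P$ satisfies

$$|P|\le L,\qquad|DP[h]|\le L\|h\|_1,\qquad|D^2P[h,h]|\le L\|h\|_1^2. \tag{2.1}$$

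Fix $\varepsilon>0$. Say that $w'\in W$ *covers* $w\in W$ if, for each $P\in\mathcal P$, some placement $w''$ of $w'$ satisfies $P(w'')\le P(w)+\varepsilon$. This relation is unchanged by permuting the $y$-coordinates of either point.

**Proposition 2.3.** *There is a finite subset of $W$ whose points together cover $W$.*

The proof separates a sequence into large entries and many small ones, as in Kingman's theory of partitions [15]. It then samples *positions* for the small entries of one feasible point from those of another. This adapts the sampling in [20] so that it preserves feasibility.

**Proof.** Suppose not. Then there are points $w^j=(\tau^j,y^j)\in W$, $j\ge1$, such that $w^i$ does not cover $w^j$ whenever $i<j$.

Arrange the positive entries of each $y^j$ at the odd positions and the negative entries at the even positions, both in nonincreasing order of modulus. Then

$$|y^j_a|\le2\Lambda/a. \tag{2.2}$$

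Pass to a subsequence along which $\tau^j$, each coordinate $y_a^j$, the sum of the positive entries and the sum of the negative entries all converge. The coordinatewise limit $y^\infty$ satisfies $\|y^\infty\|_1\le\Lambda$.

*Step (1): Choosing two points.* Fix $\eta\in(0,1)$. Choose $k$ with $2\Lambda/k\le\eta$ and $\sum_{a>k}|y_a^\infty|<\eta$. Let $m^j_+$ and $m^j_-$ be the $\ell_1$-norms of the positive and negative parts of $y^j$ beyond position $k$. Choose $i$ so large that, for all $j>i$,

$$|\tau^i-\tau^j|\le\eta,\qquad\|y^i_{[k]}-y^j_{[k]}\|_1\le\eta,\qquad|m^i_\pm-m^j_\pm|\le\eta.$$

Let $b$ be the number of nonzero entries of $y^i$. Choose $k'>k$ with $2\Lambda b^2/k'\le\eta^2$, and then $j>i$ with $\sum_{k<a\le k'}|y^j_a|\le\eta$.

Let $v$ be the part of $y^j$ beyond position $k'$. Write $v=v_+-v_-$ for its positive and negative parts and put $\mu_\pm:=\|v_\pm\|_1$. Then $|\mu_\pm-m^i_\pm|\le2\eta$.

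*Step (2): Moving the small entries.* Keep the first $k$ entries of $y^i$, and treat its other nonzero entries separately for each sign. If $\mu_\pm\le\eta$, delete the entries of that sign. Otherwise send each of them independently to a random position, choosing $a$ with probability $(v_\pm)_a/\mu_\pm$.

Let $Y_1,Y_2,\dots$ be the resulting random vectors, each with one nonzero entry. Put $Y:=\sum_lY_l$ and $w:=(\tau^i,y^i_{[k]}+Y)$. Each sign contributes either $0$ or $\pm m^i_\pm v_\pm/\mu_\pm$ to $\mathbb EY$. Thus $\|\mathbb EY-v\|_1\le4\eta$, and

$$\|\mathbb Ew-w^j\|_1\le7\eta.$$

Replace the $Y_l$ by their expectations one at a time. All points involved lie in $\Omega$, and in each replacement the linear term of the Taylor expansion has mean zero. By (2.1) and (2.2),

$$|\mathbb EP(w)-P(\mathbb Ew)|\le2L\sum_l\|Y_l\|_1^2\le2L\eta\Lambda.$$

*Step (3): Avoiding collisions.* By (2.2), the probability that two entries are sent to the same position is at most $b^2(2\Lambda/k')/\eta\le\eta$. When this does not happen, $w$ is a placement of $w^i$. Conditioning on the absence of collisions changes $\mathbb EP(w)$ by at most $2L\eta$.

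So for each $P\in\mathcal P$, some placement of $w^i$ has value at most $P(w^j)+L\eta(9+2\Lambda)$. For small $\eta$ this says that $w^i$ covers $w^j$, a contradiction. □

**Proof of Theorem 1.4.** Apply Proposition 2.3 with accuracy $\varepsilon/(2C)$, where $C$ comes from Proposition 2.2. If $S$ is rational, move each of the finitely many points to a rational point of $W$ within $\ell_1$-distance $\varepsilon/(2CL)$. By (2.1), the points still cover $W$ with accuracy $\varepsilon/C$.

Let $\Gamma_n$ consist of the projections of their placements. If $p$ is not constant on $S_n$, the polynomial $P/(C(p_{\max}-p_{\min}))$ given by Proposition 2.2 belongs to $\mathcal P$. Applying the covering property at a minimizer of $p$ gives the result. □

## 3. Hardness when $\psi$ is unbounded: Proofs

Rescale $S$ so that $\psi(1)=1$. This multiplies the values of all forms of a given degree by one constant. By symmetry, $\psi(s)$ is nondecreasing and $\psi(s)/s$ is nonincreasing. In particular, $\psi(s)\le s$.

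The difference vectors $z=(x_{2i-1}-x_{2i})_i$, for $x\in S$, form a set invariant under permutations and sign changes. They satisfy

$$\|z_A\|_1\le\psi(|A|). \tag{3.1}$$

Given a trilinear form $T$ on $\mathbb R^N$, let $z^1,z^2,z^3$ be the first three blocks of $N$ differences, and put

$$p_T(x):=T(z^1,z^2,z^3),\qquad\operatorname{val}(T):=\max_Sp_T=-\min_Sp_T.$$

This is a cubic form in $n=6N$ variables, and $\psi(n)\le6\psi(N)$. We write $\|T\|$ for the maximum of $T$ on triples of Euclidean unit vectors.

In this section $C$ denotes constants that may change from line to line, and "with high probability" means with probability tending to one. We use the following standard bound [21, Theorem 4.6.1]. If $R$ is an $a\times b$ matrix of independent uniform signs, then with probability at least $1-2e^{-\lambda^2}$,

$$\bigl|\,\|Rv\|_2-\sqrt a\,\bigr|\le C(\sqrt b+\lambda)\quad\text{for all unit vectors }v. \tag{3.2}$$

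### 3.1. Estimating the value of a trilinear form

A vector is *flat of size $s$* if it has exactly $s$ nonzero entries, each equal to $\pm1/s$. The next lemma reduces the estimation of $\operatorname{val}(T)$ to flat vectors. Its loss is polylogarithmic in $\psi(N)$ rather than in $N$, which is needed when $\psi$ grows slowly.

**Lemma 3.1.** *(i) Let $s\le N$ and $\psi(s)\ge12$. If $f^1,f^2,f^3\in[-1/s,1/s]^N$ each have at most $s$ nonzero entries, then*

$$\operatorname{val}(T)\ge(\psi(s)/4)^3\,T(f^1,f^2,f^3).$$

*(ii) Taking the maximum over flat vectors $f^j$ of all sizes $s_j$,*

$$\operatorname{val}(T)\le8(1+\log_2\psi(N))^3\max\psi(s_1)\psi(s_2)\psi(s_3)\,T(f^1,f^2,f^3).$$

*The bound in (ii) also holds for $\|T\|$, with $\psi(s)$ replaced by $\sqrt s$.*

**Proof.** (i) We may assume $T(f^1,f^2,f^3)\ge0$. Take a difference vector with $s$ entries whose moduli sum to $\psi(s)$. Each modulus is at most $1$, so these entries split into three groups of mass at least $\psi(s)/3-1\ge\psi(s)/4$. Move group $j$ into a set $A_j$ of $s$ positions of block $j$ that contains the support of $f^j$.

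Permute the entries in each $A_j$ at random. Then give position $a$ of block $j$ an independent random sign with mean $sf^j_a$. The three blocks are independent, and $\mathbb Ez^j=m_jf^j$ with $m_j\ge\psi(s)/4$. Taking the expectation of $T(z^1,z^2,z^3)$ proves (i).

(ii) Set $r_0:=1$. Let $r_{l+1}$ be the least integer $r\le N$ with $\psi(r)>2\psi(r_l)$; if there is none, set $r_{l+1}:=N+1$ and stop. This gives at most $1+\log_2\psi(N)$ intervals $[r_l,r_{l+1})$.

Rank the entries of a block $z^j$ by decreasing modulus. By (3.1), the piece with ranks in $[r_l,r_{l+1})$ has $\ell_\infty$-norm at most $\psi(r_l)/r_l$ and $\ell_1$-norm at most $2\psi(r_l)$. The vertices of $\{f:\|f\|_\infty\le1/r,\ \|f\|_1\le1\}$ are the flat vectors of size $r$. So this piece is $2\psi(r_l)$ times a convex combination of flat vectors of size $r_l$. Expanding $T$ gives (ii).

Unit vectors satisfy (3.1) with $\sqrt s$ in place of $\psi(s)$, which gives the last claim. □

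When $\psi$ is large, we transfer Euclidean instances to $S$ by a random embedding. Embeddings of this kind are used for hardness reductions in [4].

**Lemma 3.2.** *There is a constant $c_0>0$ with the following property. Given a rational trilinear form $T$ on $\mathbb R^N$ and an integer $s$ with $N\le c_0\psi(s)$, one can construct a random trilinear form $T'$ on $\mathbb R^s$, in time polynomial in $s$ and the size of $T$, such that*

$$(\ln s)^{-5}\|T\|\le\frac{\operatorname{val}(T')}{\psi(s)^3}\le(\ln s)^5\|T\|$$

*with high probability as $s\to\infty$.*

**Proof.** Let $R$ be an $s\times N$ matrix of independent signs. We have $N\le c_0s$. For small $c_0\le1/12$, (3.2) and a union bound show that, with high probability, $R^{\mathrm T}R\succeq sI/2$ and any $r$ rows of $R$ form a matrix of norm at most $C\sqrt{N+r\ln s}$. Put

$$Q:=s(R^{\mathrm T}R)^{-1}R^{\mathrm T},\qquad T'(x,y,z):=T(Qx,Qy,Qz).$$

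A flat vector $f$ of size $r$ has $\|f\|_2=r^{-1/2}$. Hence

$$\psi(r)\|Qf\|_2\le C\psi(r)\sqrt{N/r+\ln s}\le C\psi(s)\sqrt{\ln s}.$$

For $r\le N$, the last step uses $\psi(r)\sqrt{N/r}\le\sqrt{Nr}\le\psi(s)$. Lemma 3.1(ii) now gives $\operatorname{val}(T')\le C(\ln s)^{9/2}\psi(s)^3\|T\|$.

Conversely, let the unit vectors $v^1,v^2,v^3$ attain $\|T\|$. By Hoeffding's inequality, $\|Rv^j\|_\infty\le2\sqrt{\ln s}$ with high probability. The vectors $f^j:=Rv^j/(2s\sqrt{\ln s})$ satisfy $Qf^j=v^j/(2\sqrt{\ln s})$. Applying Lemma 3.1(i) to them gives the lower bound. □

### 3.2. The parity form of a random graph

Split the vertices of a graph of order $3N$ into classes $V_1,V_2,V_3$ of size $N$. Put $A_{ij}=1$ for edges and $A_{ij}=-1$ for nonedges. The *parity form* is

$$T(x,y,z):=\sum_{i\in V_1,\ j\in V_2,\ k\in V_3}A_{ij}A_{ik}A_{jk}\,x_iy_jz_k. \tag{3.3}$$

It is a tripartite version of the tensor of Frieze and Kannan [11]. We need a bound for every triple of support sizes.

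**Lemma 3.3.** *For $G(3N,1/2)$, with high probability, every triple of flat vectors satisfies*

$$T(f^1,f^2,f^3)\le\min\Bigl\{1,\ \frac{C\ln N}{\sqrt{s_1s_2}}\Bigr\},$$

*where $s_1\le s_2\le s_3$ are the three sizes in increasing order.*

**Proof.** The bound $1$ is immediate. By (3.2) and a union bound, with high probability every $r\times r$ submatrix of $A$ between two classes has norm at most $C\sqrt{r\ln N}$.

By symmetry, it suffices to treat triples in which $f^j$ has size $s_j$. Fix the entries of $A$ that involve $V_1$, assuming that they satisfy the norm bound. Let $A'$ and $A''$ be the submatrices with rows in the support of $f^1$ and columns in the supports of $f^2$ and $f^3$, respectively. The matrix $B:=A'^{\mathrm T}\operatorname{diag}(s_1f^1)A''$ has Frobenius norm

$$\|B\|_F\le\|A'\|\,\|A''\|_F\le C\sqrt{s_1s_2s_3\ln N}.$$

Now $s_1s_2s_3T(f^1,f^2,f^3)$ is a sum of the independent signs $A_{jk}$ with coefficients $\pm B_{jk}$. It exceeds $\|B\|_F\sqrt{20s_3\ln N}$ with probability at most $N^{-10s_3}$. There are at most $(2N+1)^{3s_3}$ triples with a given $s_3$, so a union bound finishes the proof. □

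Together with Lemma 3.1(ii), this recovers the estimate of [11]: with high probability,

$$\|T\|\le C\sqrt N\ln^4N. \tag{3.4}$$

If instead a clique of size $\lceil(3N)^\beta\rceil$ is planted, then with high probability it has at least $K:=\lceil N^\beta/4\rceil$ vertices in each class. Three flat vectors of size $K$ then have $T(f^1,f^2,f^3)=1$. For large $N$ this gives

$$\|T\|\ge K^{3/2},\qquad\operatorname{val}(T)\ge(\psi(K)/4)^3. \tag{3.5}$$

### 3.3. Proof of Theorem 1.6

Fix $0<c<1/4$. For infinitely many input sizes, we reduce one of the two graph problems to forms $p_T$ of polynomial size. The bounds on $\operatorname{val}(T)$ in the two cases will differ by a factor at least $\psi(n)^c$. These bounds depend only on the input size, so a threshold between them can be built into a circuit. Random choices can be fixed in the usual way.

This suffices. An $\varepsilon$-approximation of $\min p_T$ with $\varepsilon<1/2$ determines $\operatorname{val}(T)$ within a constant factor, which proves (i). For (ii), put $m:=\lfloor d/3\rfloor$. By Lemma 2.1, $S$ contains a constant sequence, and $p_T$ vanishes there. So the range of $p_T^m$ is $\operatorname{val}(T)^m$ for even $m$ and $2\operatorname{val}(T)^m$ for odd $m$, and the gap becomes $\psi(n)^{mc}$.

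Put

$$g(u):=\ln\psi(\lceil e^u\rceil).$$

This function is nondecreasing and tends to infinity.

*Case (1): $\psi(s)\ge s^\gamma$ for some $\gamma>0$ and infinitely many $s$.*

For such $s$, take $N:=\lfloor c_0\psi(s)\rfloor$ and apply Lemma 3.2 to the parity form. Here $s\le N^{O(1)}$ and $\psi(6s)=O(N)$. By (3.4) and (3.5), the gap is at least $N^{(3\beta-1)/2-o(1)}$. Choose $\beta<1/2$ with $(3\beta-1)/2>c$ and use Hypothesis 1.2.

*Case (2): $\psi(s)=s^{o(1)}$, and $\psi(s)\ge\ln^{(k)}s$ for some $k$ and infinitely many $s$.*

Use the parity form itself, with $\beta=0.49$ and $N=\lceil e^u\rceil$. If $s_2\ge u^3$ and $u$ is large, then $C\psi(s_2)^2\ln N/\sqrt{s_2}\le1$. If $s_2<u^3$, we use the bound $1$ in Lemma 3.3. With Lemma 3.1 and (3.5), this gives

$$\ln\operatorname{val}(T)\le(1+o(1))g(u)+2g(3\ln u)\qquad\text{without a planted clique}, \tag{3.6}$$

$$\ln\operatorname{val}(T)\ge3g(0.49u)-O(1)\qquad\text{with a planted clique}. \tag{3.7}$$

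It remains to find arbitrarily large $u$ with

$$g(0.49u)\ge0.45\,g(u),\qquad g(3\ln u)\le g(u)/50. \tag{3.8}$$

For such $u$ the gap is at least $\psi(N)^{0.31-o(1)}$, and Hypothesis 1.2 applies.

First, there are arbitrarily large $v$ with $g(\ln^2v)\le g(v)/50$. Otherwise $g(v)\le50g(\ln^2v)$ for all large $v$. Iterating this $k+1$ times, and using $g(w)\le w$ for large $w$, gives

$$g(v)=O\bigl((\ln^{(k+1)}v)^2\bigr)=o(\ln^{(k)}v).$$

But $\psi(s)\ge\ln^{(k)}s$ means that $g(v)\ge\ln^{(k)}v$ at $v=\ln s$.

Take such a large $v$, and set $u_j:=v/0.49^j$. If the first inequality of (3.8) fails at $u_1,\dots,u_j$, then

$$0.45^{-j}\le0.45^{-j}g(v)\le g(u_j)\le v\cdot0.49^{-j}.$$

Hence that inequality holds at some $u_j$ with $j=O(\ln v)$. For this $j$ we have $3\ln u_j\le\ln^2v$, so the second inequality holds too.

*Case (3): Neither of the above holds.*

Then $\psi(s)\le\ln s$ for all large $s$. Given a graph on $N=\lceil e^u\rceil$ vertices, let $A$ be its $0/1$ adjacency matrix with ones on the diagonal. Define $T$ by (3.3), with all three indices ranging over all vertices. The assumed algorithm, applied to $T$ and followed by a threshold, has circuits of size $N^C$. Let $\beta$ and $t$ be given by Hypothesis 1.3 for this $C$.

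A clique of size $\lceil N^\beta\rceil$ gives $\ln\operatorname{val}(T)\ge3g(\beta u)-O(1)$, by Lemma 3.1(i).

If the graph has no $K_{t,t}$, then $A$ has no all-ones $2t\times2t$ submatrix. By the Kővári–Sós–Turán theorem [16], every $a\times b$ submatrix with $a\le b$ has density $O_t(a^{-1/(2t)})$. Flat vectors of sizes $s_1\le s_2\le s_3$ therefore give $T$ a value $O_t(s_2^{-1/(2t)})$. Since $\psi(s)^2s^{-1/(2t)}$ is bounded, Lemma 3.1(ii) gives $\ln\operatorname{val}(T)\le(1+o(1))g(u)$.

Finally, $g(\beta u)\ge g(u)/2$ for arbitrarily large $u$. Otherwise $g$ would grow at least like a positive power of $u$, whereas $g(u)=O(\ln u)$. For these $u$ the gap is at least $\psi(N)^{1/2-o(1)}$.

Only Case (3) uses Hypothesis 1.3, which proves the last assertion of the theorem. □

## 4. Concluding remarks

### 4.1. On the hypotheses

The following application of the randomized graph product of [19] completes the proof of Corollary 1.7.

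**Proposition 4.1.** *The strong planted clique hypothesis implies Hypothesis 1.3.*

**Proof.** Suppose that Hypothesis 1.3 fails for some $C\ge3$. Fix a small $\delta>0$ and put $t:=\lceil100/\delta\rceil$. For infinitely many $M$, a circuit of size $M^C$ distinguishes $M$-vertex graphs with a clique of size $\lceil M^{0.2}\rceil$ from those with no $K_{t,t}$. Put

$$j:=\lceil\sqrt{\delta\ln M}\,\rceil,\qquad N:=\lfloor M^{1/(0.8j)}\rfloor.$$

Then $j\sim0.8\,\delta\ln N$ and $N^{0.8j}\le M\le2N^{0.8j}$ for large $M$.

Given a graph on $N$ vertices, sample $M$ independent uniform $j$-tuples of vertices. Join two tuples when their union is a clique. A planted clique of size $\lceil N^{0.4}\rceil$ contains at least $MN^{-0.6j}\ge M^{1/4}$ tuples in expectation. With high probability, the new graph then has a clique of size $\lceil M^{0.2}\rceil$.

With high probability, $G(N,1/2)$ has no $K_{r,r}$ for $r:=\lceil3\log_2N\rceil$. In that case, one side of any $K_{t,t}$ in the new graph covers at most $2r$ old vertices. The probability that some $t$ tuples cover so few vertices is at most

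$$N^{2r}M^t(2r/N)^{jt}=N^{2r-(0.2-o(1))jt}\longrightarrow0.$$

We obtain distinguishing circuits of size at most $N^{C\delta\ln N}$ for infinitely many $N$. For small $\delta$ this contradicts the hypothesis. □

### 4.2. A lower bound from 3SAT

Much of the negative half of the dichotomy also follows from a worst-case assumption on 3SAT. We avoid the exponential time hypothesis, which [18] reports to have been refuted, and use a circuit version of the weaker "Almost-ETH" proposed there.

**Theorem 4.2.** *Assume that, for every $\delta>0$ and all large $m$, no circuit of size $\exp(m^{1-\delta})$ decides 3SAT for formulas with at most $m$ clauses. Let $S$ be symmetric, with $\psi(n)\ge\exp((\ln n)^\gamma)$ for some $\gamma>0$ and infinitely many $n$. Then the range of cubic forms on $S$ cannot be estimated within a constant factor in polynomial time, and there is no PTAS.*

**Proof.** We keep the normalization of Section 3, decreasing $\gamma$ if necessary so that also $\gamma\le0.9$. It suffices to produce forms $p_T$ with an unbounded gap.

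Suppose first that $g(u)\ge u^{0.9}$ for arbitrarily large $u$. By [1, Theorem 9.4], 3SAT with $m$ clauses reduces to approximating $\|A\|_{2\to4}$ within a factor $r$, for a matrix $A$ of order $\exp(\sqrt m\operatorname{polylog}(m)\log r)$, in time polynomial in that order. The form $T(x,y,z)=\sum_i(Ax)_i(Ay)_iz_i$ has $\|T\|=\|A\|_{2\to4}^2$. Take $m=\lceil u^{1.1}\rceil$ and $r=m^{10}$, and apply Lemma 3.2 with $s=\lceil e^u\rceil$. The gap remains unbounded and the size is $e^{O(u)}$, as required.

Suppose now that $g(u)\le u^{0.9}$ for all large $u$.

*Step (1): Choosing the scale.* For large $U$, put $\phi(u):=u^{\gamma/2}e^{u/U}$. Let the integer $s_0\ge2$ maximize $\ln\psi(s)/\phi(\ln s)$, and set $\kappa:=\ln s_0$ and $G:=\ln\psi(s_0)$. The maximum tends to infinity with $U$. Hence $\kappa\to\infty$, and for large $U$ we have $\kappa^{\gamma/2}\le G\le\kappa^{0.9}$ and $\kappa/U\le\ln\kappa$. Since $\ln\phi$ is concave,

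$$\ln\psi(s)\le Ge^{\mu x}\quad\text{whenever }s\le s_0e^x,\qquad\text{where }\mu:=\frac\gamma{2\kappa}+\frac1U. \tag{4.1}$$

*Step (2): The instance.* Put $\delta:=\gamma/100$. Dinur's PCP theorem [10] turns a formula with at most $\kappa^{1+\delta}$ clauses into a 3SAT formula with a constant gap and a bounded number of occurrences per variable. Taking disjoint copies if necessary, it has $m=\kappa^{1+\delta+o(1)}$ variables.

Put $\ell:=\lfloor\kappa^{1-\delta}\rfloor$ and $K:=\binom m\ell$. Manurangsi [18, Section 3 and Lemma 9] constructs a graph on $2^\ell K$ vertices with the following properties, for a constant $\lambda>0$ and $\sigma:=\lambda\ell^2/m$. If the formula is satisfiable, the graph has a clique of size $K$. Otherwise, for every $t$, it has at most $16^m(e^{-\sigma}K)^{2t}$ pairs of completely joined $t$-tuples of vertices, with repetitions allowed within a tuple.

Since $K\le s_0$, we can replace each vertex by $B$ copies so that $s_0\le KB\le2s_0$. The new graph has $N\le s_0e^\ell$ vertices. Define $T$ as in Case (3), from its adjacency matrix with zero diagonal. In the satisfiable case, Lemma 3.1(i) gives $\ln\operatorname{val}(T)\ge3G-O(1)$.

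*Step (3): The unsatisfiable case.* Two vertex sets of sizes $a,b$ with edge density $\theta$ contain at least $\theta^{t^2}(ab)^t$ pairs of completely joined $t$-tuples, by two applications of Jensen's inequality. Taking $t:=\lceil m\ln16/\sigma\rceil$ gives

$$\theta^t\,ab\le4e^{-\sigma}s_0^2. \tag{4.2}$$

Here $\sigma=\kappa^{1-3\delta+o(1)}$, $t=\kappa^{4\delta+o(1)}$ and $\mu\ell=o(1)$. In particular, $\ln\psi(N)\le2G$.

Consider flat vectors of sizes $s_j=s_0e^{x_j}$, where $x_1\le x_2\le x_3\le\ell$. If $x_2+x_3\ge-\sigma/2$, then (4.2) bounds their term in Lemma 3.1(ii) by $\exp(6G-\kappa^{1-7\delta-o(1)})\le1$.

Otherwise put $x:=\max\{x_3,0\}$, so that $x_1,x_2\le-x-\sigma/4$. By (4.1),

$$\sum_j\ln\psi(s_j)\le G\bigl(e^{\mu x}+2e^{-\mu(x+\sigma/4)}\bigr)\le3G-\tfrac38\mu\sigma G.$$

We used $e^w\le1+3w/2$ and $e^{-w}\le1-3w/4$ for small $w\ge0$.

Now $\mu\sigma G\ge\kappa^{\gamma/2-3\delta-o(1)}$, while Lemma 3.1(ii) loses only $O(\ln\kappa)$ in the logarithm. The gap is therefore unbounded, and the instance has size $e^{O(\kappa)}$. □

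### 4.3. The exponent depends on the set

Theorems 1.5 and 1.6 place the best exponent of $\psi$ for cubic forms between $1/4$ and $3$. Under Hypothesis 1.2, no single exponent is correct for all sets. Let $T$ be the symmetric trilinear form of a cubic form $p$. On a centrally symmetric convex set, polarization shows that the maximum of $T$ on triples of feasible points is within a constant factor of the range of $p$.

For the Euclidean ball, $\max_i\|T(e_i,\cdot,\cdot)\|$ estimates this maximum within a factor $\sqrt n$. So the exponent is at most $1$.

Now let $H_s$ be the $s$th harmonic number, and take

$$S=\{x:\|x_A\|_1\le H_{|A|}\text{ for all finite }A\},\qquad\psi(n)=H_{2n}.$$

The number $\max_{i,j}\max_{z\in S_n}T(e_i,e_j,z)$ is computed by sorting, and it estimates the maximum of $T$ within a factor $H_n^2$. Conversely, $g(u)=\ln u+O(1)$, so (3.6) and (3.7) exclude every factor $(\ln n)^{2-\varepsilon}$. For this set the exponent is exactly $2$.

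### 4.4. Sets that vary with the dimension

At the polynomial scale, the sets need not be projections of one another. Let $K_n\subseteq\mathbb R^n$ be the unit balls of arbitrary norms invariant under permutations and sign changes, normalized by $\|e_1\|=1$. Put $D_n:=\max_{x\in K_n}\|x\|_1$.

**Proposition 4.3.** *Assume Hypothesis 1.2, and let $d\ge3$. The range on $K_n$ of polynomials of degree at most $d$ can be estimated within a factor $n^{o(1)}$ in polynomial time if and only if $D_n=n^{o(1)}$.*

**Proof.** Let $\rho$ be the largest modulus of a nonconstant coefficient. The set $K_n$ contains the unit ball of $\ell_1^n$, so restricting to the variables of one monomial shows that the range is $\Omega_d(\rho)$. The range is at most $2\rho(1+D_n)^d$. This proves sufficiency.

Conversely, suppose that $D_n\ge n^\gamma$ infinitely often, and put $s:=\lfloor n/3\rfloor$. Lemmas 3.1 and 3.2 apply with the coordinates of $K_n$ in place of the differences, and with $\psi(r)$ the largest $\ell_1$-norm of $r$ coordinates. Since $\psi(s)\ge D_n/4$ for large $n$, Case (1) of Section 3.3 gives a gap $n^{\Omega(1)}$. □

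The classification in degree two is left open here. Theorem 1.4 applies there too, but the Euclidean ball shows that other sets admit a PTAS as well.
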